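# Sparsity Versus Accuracy For $k$-Sparse Wasserstein Barycenter In Low Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-sparse Wasserstein Barycenter (WB) summarizes $m$ distributions by $k$ weighted points, possibly after discarding outliers. Yang and Ding asked whether this problem has a PTAS in low-dimensional space, as $k$-means with outliers does when $(1+\epsilon)k$ centers are allowed. We show that it does not unless P = NP, and we determine up to a polynomial how many extra points a $(1+\epsilon)$-approximation needs. First, there is an absolute constant $c>0$ such that, for all small $\epsilon$, a $(1+\epsilon)$-approximation is NP-hard in $\mathbb{R}^3$ even with $k/\epsilon^{c}$ support points and no outliers. Hence no constant-factor enlargement of the support yields an approximation scheme. Further, if the support and outlier budgets are both exact, there is no PTAS even in the plane. Finally, in every fixed dimension $d$, we compute a $(1+\epsilon)$-approximation with $O(k/\epsilon^{2d+3})$ points, exceeding the outlier budget by a factor of at most $1+\epsilon$.

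## 1 Introduction

Let $P$ and $Q$ be weighted point sets in $\mathbb{R}^d$ with weight functions $w_P,w_Q$ and equal total weights. Their **Wasserstein distance** is given by

$$\mathcal{W}^2(P,Q)=\min_f\sum_{p\in P}\sum_{q\in Q}f(p,q)\|p-q\|^2,$$

where $f\ge0$ ranges over the flows with marginals $w_P$ and $w_Q$. Given $m$ such sets, the **$k$-sparse Wasserstein Barycenter (WB)** problem asks for $k$ weighted points that minimize the average squared distance to them. In **$k$-sparse WB with outliers**, introduced by Yang and Ding [2024], each input set may leave weight $z$ unmatched.

In fixed dimension, the two ingredients of this problem are separately tractable. Without sparsity, a barycenter can be computed exactly [Altschuler and Boix-Adserà, 2021]. With $m=1$, the problem is $k$-means with outliers, where local search gives cost $(1+\epsilon)\mathtt{OPT}$ using $(1+\epsilon)k$ centers [Friggstad et al., 2019a]. For general $m$, Yang and Ding reach cost $(1+\epsilon)\mathtt{OPT}$, but their support grows with $m$, $z$, the total weight and the aspect ratio. They ask whether the local search PTAS has an analogue for barycenters.

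We study the question behind theirs: *how many support points does a polynomial-time $(1+\epsilon)$-approximation need?* **Our results are the following.**

- Our main result is that $k/\epsilon^{\Omega(1)}$ points are necessary in $\mathbb{R}^3$ unless P = NP (Theorem 1). This holds for $z=0$, so no multiplicative slack in the outlier budget helps. Even for two distributions, there is no PTAS with $(1+\epsilon)k$ points (Theorem 2).
- In the plane, the problem with exact budgets $k$ and $z$ has no PTAS unless P = NP (Theorem 3).
- In every fixed dimension, $O(k/\epsilon^{2d+3})$ points and $(1+\epsilon)z$ outliers are sufficient (Theorem 4). This size is independent of $m$, $z$, the weights and the aspect ratio.

Thus, for every fixed $d\ge3$ and with $(1+\epsilon)z$ outliers allowed, the answer is $k/\epsilon^{\Theta(1)}$.

The difficulty in Theorem 1 is that the objective is convex in the barycenter. An algorithm with spare points can open all the alternatives in a gadget and mix them. We therefore build a gadget, called a *wire*, in which mixing is allowed but multiplies the number of points needed. A wire has $m$ states of equal cost, and a mixture of $r$ states needs $r$ times as many points along its whole length. Conservation of mass then forces the mixtures on different wires to satisfy linear equations, which encode Label Cover.

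**Remark 1.** The instances of Theorems 1 and 2 have polynomially bounded integer weights, and their intended solutions use integer flows. Both theorems therefore also hold for fair $k$-means with perfectly balanced clusters [Chierichetti et al., 2017; Böhm et al., 2020].

### 1.1 Related Works

**Algorithms.** For $z=0$ and fixed $d$, the ratio with $k$ points was improved to $5+\epsilon$ by Song et al. [2024] and to $3+\epsilon$ by Cheng et al. [2026a]. Ordinary $k$-means has a PTAS in fixed dimension [Cohen-Addad et al., 2019; Friggstad et al., 2019b]. For capacitated clustering, $O(k\log(1/\epsilon))$ centers give a $(1+\epsilon)$-approximation in every metric [Cheng et al., 2026b]. Theorem 1 shows that barycenters need an exponentially larger factor, already in $\mathbb{R}^3$.

**Hardness.** Exact sparse barycenters are NP-hard to compute in the plane [Borgwardt and Patterson, 2021], as are unrestricted barycenters in unbounded dimension [Altschuler and Boix-Adserà, 2022]. Cheng et al. [2026a] prove a $3-\epsilon$ lower bound for fair $k$-means with general proportion constraints, but their instances are not barycenter instances. None of these results excludes a PTAS for our problem in fixed dimension.

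**Techniques.** Andoni et al. [2018] used finely sampled curves in $\mathbb{R}^3$ to conduct mass cheaply, and our wires and our planar construction build on this idea. Paths with two alternating states appear in the reduction of Borgwardt and Patterson. Our networks are three-way transportation tables, whose expressive power was shown by De Loera and Onn [2006]. Our algorithm combines the ball selection of Mettu and Plaxton [2003] with grids in the style of Matoušek's [2000] approximate centroid sets.

## 2 Preliminaries

The input consists of weighted sets $P_1,\dots,P_m\subset\mathbb{R}^d$, each of total weight $n$, an integer $k\geq 1$, and a number $0\le z<n$. All data are rational. We write $P'\preceq P$ if $w_{P'}\le w_P$ everywhere, and $\mathbb{B}(x,r)$ for a closed ball.

**Definition 1 ($k$-sparse WB with $z$ outliers).** For a weighted set $S$ of total weight $n-z'$, where $z'\ge 0$, let

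$$\mathcal{W}_{-z'}(P,S)=\min_{P'}\mathcal{W}(P',S),\qquad \mathtt{Cost}(S)=\frac1m\sum_j\mathcal{W}^2_{-z'}(P_j,S),$$

where $P'\preceq P$ has total weight $n-z'$. We denote by $\mathtt{OPT}$ the minimum cost of a set of total weight $n-z$ with at most $k$ support points.

**Definition 2.** A **$(\lambda,\epsilon)$-solution** is a set $S$ with $|\mathtt{supp}(S)|\le\lambda k$, total weight at least $n-(1+\epsilon)z$, and $\mathtt{Cost}(S)\le(1+\epsilon)\mathtt{OPT}$.

For a given support and total weight, the best weights are found by a linear program (LP) [Yang and Ding, 2024]. We also use the centroid identity: if $Q$ has total weight $w$ and centroid $o$, then

$$\sum_p w_Q(p)\|p-x\|^2=\sum_p w_Q(p)\|p-o\|^2+w\|x-o\|^2.\tag{1}$$

A **bundle** consists of a point $s\in S$ and one point $p_j$ from each $P_j$. Its cost is $\frac1m\sum_j\|s-p_j\|^2$.

**Claim 1.** *If $S$ has total weight $n$, the bundles can be weighted so that their total weighted cost is $\mathtt{Cost}(S)$, and the bundles containing any input point together have the weight of that point.*

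To see this, take optimal flows $f_j$ and use the weights $w_S(s)\prod_j\big(f_j(p_j,s)/w_S(s)\big)$.

**Hard problems.** A Label Cover instance is a bipartite graph on $U\cup V$ with disjoint alphabets $\Sigma_U,\Sigma_V$ of size at least 2, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. An assignment $\alpha$ satisfies $uv$ if $\pi_{uv}(\alpha(u))=\alpha(v)$. The value is the largest fraction of edges that one assignment satisfies.

There are absolute constants $C_0,D_0$ and $\gamma\in(0,1)$ for which the following distinctions are NP-hard.

- **(H1)** For each integer $R\ge2$: whether a $D$-regular Label Cover instance with $D,|\Sigma_U|,|\Sigma_V|\le R^{C_0}$ has value 1 or value below $1/R$ [Arora et al., 1998; Raz, 1998; Feige, 1998].
- **(H2)** Given triples on $3N$ elements, each element lying in between 1 and $D_0$ triples: whether there are $N$ disjoint triples or at most $(1-\gamma)N$ [Petrank, 1994].
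- **(H3)** Given a cubic graph with edge set $E$ and an integer $t$: whether its minimum vertex cover has size at most $t$ or at least $t+\gamma|E|$ [Chlebík and Chlebíková, 2006].

The usual instances for (H1) have different degrees on the two sides. To make them regular, replace each vertex by as many copies as its degree and join all copies of adjacent vertices. This preserves the value, as one sees by choosing a random copy of each vertex.

## 3 Hardness in Three-dimensional Space

**Theorem 1.** *There is an absolute constant $C$ such that, for every integer $\lambda\ge2$, computing a $(\lambda,\lambda^{-C})$-solution is NP-hard, even when $d=3$, $z=0$ and $m\le\lambda^C$.*

**Theorem 2.** *There is a constant $\epsilon_0>0$ such that computing a $(1+\epsilon_0,\epsilon_0)$-solution is NP-hard, even when $d=3$, $z=0$ and $m=2$.*

Both reductions pass through the following combinatorial problem.

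**Definition 3 (Network).** A network with $m\ge2$ labels $0,\dots,m-1$ is a simple bipartite graph without isolated vertices, in which $\tau\ge1$ edges are *marked*. Each edge has an integer capacity $c_e\ge1$. Each vertex has a demand $b_v\in\mathbb{Z}_{\ge0}^m$ with $\|b_v\|_1=\sum_{e\ni v}c_e$. The left demands and the right demands have the same vector sum.

A **labeling** $x$ gives each edge a vector $x_e\in\mathbb{R}^m_{\ge0}$. Its error and spread are

$$\mathtt{err}(x)=\sum_e\big|\|x_e\|_1-c_e\big|+\sum_v\Big\|\sum_{e\ni v}x_e-b_v\Big\|_1,\qquad \mathtt{spr}(x)=\frac1\tau\sum_{e\text{ marked}}|\mathtt{supp}(x_e)|.$$

The labeling is **perfect** if its error is zero and every marked edge uses a single label.

We need two lemmas. Lemma 1 realizes any network in $\mathbb{R}^3$, so that support size controls the spread and cost controls the error. Lemma 2 provides networks on which the spread is hard to approximate.

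**Lemma 1.** *Consider a network with $\sum_e c_e\le K\tau$ for an integer $K$, and rationals $\epsilon,\eta\in(0,1)$. In time polynomial in its size, $K$, $1/\epsilon$ and $1/\eta$, one can construct an instance in $\mathbb{R}^3$ with $m$ distributions and $z=0$, and a number $Y$, such that:*

*(a) If there is a perfect labeling, then $\mathtt{OPT}\le Y$.*

*(b) If some $S$ of total weight $n$ has at most $\lambda k$ points and cost at most $(1+\epsilon)Y$, then there is a random labeling $x$ with*

$$\mathbb{E}\,\mathtt{spr}(x)\le(1+2\eta)\lambda,\qquad \mathbb{E}\,\mathtt{err}(x)\le 50\,\epsilon m^4K^2\tau/\eta.$$

**The construction.** We index the input sets by $0,\dots,m-1$, and say that the points of $P_j$ have *color* $j$. Coinciding points are treated as distinct. Let the network have $H$ vertices and edge set $E$. Set

$$\theta=\frac{1}{\lceil 10/\min(\epsilon,\eta)\rceil},\qquad B=\lceil mK/\eta\rceil,\qquad M=16mK\tau H^2/\theta^2.$$

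**(1) Vertices.** Place the $i$-th left vertex at $(i,0,0)$ and the $j$-th right vertex at $(0,j,H)$. Each edge becomes a segment of length $|e|\in[H,\sqrt3H]$.

**(2) Wires.** Let $M_e=BM$ if $e$ is marked and $M_e=M$ otherwise, and let $\sigma_e=|e|/(mM_e)$. The wire $e$ consists of the points $p_{e,i}$, $0\le i<mM_e$, lying on the segment at distance $i\sigma_e$ from its left end. The point $p_{e,i}$ has weight $c_e$ and color $i\bmod m$. Its coordinates are rational.

**(3) Terminals.** At each vertex $v$, add one point of each color $j$. Its weight is $\sum_{a\le j}b_v(a)$ if $v$ is on the left, and $\sum_{a>j}b_v(a)$ if $v$ is on the right.

Every color has total weight $n=\sum_ec_e(M_e+1)$. Let $\Gamma=(m^2-1)/12$ be the variance of $m$ consecutive integers, and define

$$k=\tau BM+|E|mM,\qquad Y_0=\sum_e c_eM_e\Gamma\sigma_e^2,\qquad Y=(1+\epsilon)Y_0 .$$

Since $|E|\le\sum_e c_e\le K\tau$, we have

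$$k\le(1+\eta)\tau BM,\qquad Y_0\le\frac{K\tau H^2}{4M},\qquad M_e\sigma_e^2\ge\frac{H^2}{m^2BM}.\tag{2}$$

A **window** is a set of $m$ consecutive points of a wire, and its label is the color of its first point. The point $p_{e,i}$ is **central** if $\theta\le i/(mM_e)<1-\theta$. Every other input point **belongs to** a vertex: a terminal to its own vertex, and a wire point to the nearer end of its wire.

**Claim 2.** *A central point has distance at least $\theta/2$ from every input point outside its wire. Points belonging to different vertices have distance at least $\theta/2$.*

*Proof.* The segment $(i,j)$ consists of the points $((1-t)i,\,tj,\,tH)$ with $t\in[0,1]$. Suppose two points with parameters $(i,j,t)$ and $(i',j',t')$ are closer than $\theta/2$. The third coordinate gives $|t-t'|H<\theta/2$. As $i',j'\le H$, the first two coordinates then give

$$(1-t)|i-i'|<\theta,\qquad t|j-j'|<\theta.$$

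If the first point is central, then $i=i'$, $j=j'$ and $0<t'<1$, so both points are on the same wire. If neither is central, then either $t,t'<\theta$ and $i=i'$, or $t,t'\ge1-\theta$ and $j=j'$. ∎

**Claim 3.** *Let $i_1<\dots<i_m$ be integers and let $g=i_m-i_1-(m-1)$. Their variance is at least $\Gamma+3g/4$.*

*Proof.* The variance is $m^{-2}\sum_{r<r'}(i_{r'}-i_r)^2$. Fix $1\le h<m$ and write $i_{r+h}-i_r=h+g_r$, with integers $g_r\ge0$. Each of the $g$ missing integers lies between some such pair, so $\sum_rg_r\ge g$. Also $(h+g_r)^2\ge h^2+(2h+1)g_r$. Summing over $r$ and $h$ shows that the variance is at least $\Gamma+g(m^2-1)/m^2$. ∎

*Proof (of Lemma 1).* **Part (a).** Let $x$ be perfect. For each edge $e$ and label $a$, take the windows starting at $a+mh$ for $0\le h\le M_e-2$. Serve each with weight $x_e(a)$ from its centroid. For label $a$, this leaves weight $x_e(a)$ of the colors $0,\dots,a-1$ at the left end, and of the colors $a,\dots,m-1$ at the right end.

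The leftover weight of color $j$ at a vertex $v$ is therefore $\sum_{a>j}b_v(a)$ on the left and $\sum_{a\le j}b_v(a)$ on the right. Together with the terminals, every color has weight $\|b_v\|_1$ there. One support point at $v$ serves all of it.

We have used at most $\tau BM+|E|m(M-1)+2|E|\le k$ points. Leftover weight on $e$ travels at most $m\sigma_e$. Since $m^2\le16\Gamma$, the cost is at most

$$Y_0+\sum_ec_em^2\sigma_e^2\le(1+16/M)Y_0\le Y.$$

**Part (b).** We first show that most bundles are windows, and then read a labeling from a random cross-section of the wires.

*Step 1: prices.* Decompose $S$ into bundles by Claim 1. Give each central point of wire $e$ the price $\Gamma\sigma_e^2/m$, and all other points the price zero. The **excess** of a bundle is its cost minus the prices of its $m$ input points. The total weighted excess is

$$\mathtt{Cost}(S)-(1-2\theta)Y_0\le\big((1+\epsilon)^2-1+2\theta\big)Y_0\le4\epsilon Y_0.\tag{3}$$

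There are three kinds of bundles, and each has nonnegative excess.

- A *wire bundle* has all its input points on one wire $e$, with indices $i_1<\dots<i_m$. Define $g$ as in Claim 3. The bundle is *clean* if $g=0$ and $s$ is at distance less than $\sigma_e/2$ from the centroid; otherwise it is *dirty*. By (1) and Claim 3, a clean bundle has nonnegative excess, and a dirty one has excess at least $(1+g)\sigma_e^2/4$.
- A *junction bundle* is any other bundle whose input points have diameter less than $\theta/2$. By Claim 2, these points all belong to one vertex, so their prices are zero.
- Every remaining bundle is *stray*. It costs at least $\theta^2/(8m)$, while its prices sum to at most $H^2/(4M^2)\le\theta^2/(16m)$.

By (2), (3) and the choice of $M$, the stray bundles have total weight at most $4\epsilon Y_0\cdot16m/\theta^2\le\epsilon$.

*Step 2: the labeling.* Call a central point of color 0 a **station**. Wire $e$ has $(1-2\theta)M_e$ stations. A wire bundle on $e$ *meets* the station $p_{e,mh}$ if $i_1\le mh\le i_m$, so it meets at most $1+g$ stations.

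Choose a uniformly random station $p_{e,mh_e}$ on each wire. Let $x_e(a)$ be the weight of the clean bundles that meet it and whose window has label $a$. Let $\delta_e$ be the weight of the dirty bundles that meet it. By (3),

$$\sum_e(1-2\theta)M_e\frac{\sigma_e^2}{4}\,\mathbb{E}\delta_e\le4\epsilon Y_0 .$$

Using (2) and $\theta\le1/10$, we obtain

$$\sum_e\mathbb{E}\delta_e\le5\epsilon m^2BK\tau.\tag{4}$$

*Step 3: the spread.* Two clean bundles that meet stations and have different windows use different points of $S$. On the same wire, this holds because their centroids are at least $\sigma_e$ apart. On different wires, it follows from Claim 2, since each support point is within $H/M<\theta/4$ of the bundle's station. Each window contains at most one station, so

$$\mathbb{E}\,\mathtt{spr}(x)\le\frac{\lambda k}{\tau(1-2\theta)BM}\le\frac{(1+\eta)\lambda}{1-2\theta}\le(1+2\eta)\lambda .$$

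*Step 4: the error.* The bundles containing the chosen station of $e$ have total weight $c_e$. They include every clean bundle meeting it, and the others are dirty or stray. Thus

$$0\le c_e-\|x_e\|_1\le\delta_e+\epsilon.\tag{5}$$

Let $v$ be a left vertex. Let $Z_v$ consist of its terminals and the points $p_{e,i}$ with $e\ni v$ and $i<mh_e$. For $j\ge1$, the weight of color $j$ in $Z_v$ minus that of color $j-1$ is exactly $b_v(j)$.

We compute the same difference bundle by bundle. A bundle whose input points are all inside or all outside $Z_v$ contributes zero, and this covers all junction bundles. Any other bundle is stray or meets the chosen station of an edge at $v$. A clean bundle of label $a\ge1$ meeting that station has exactly the colors $a,\dots,m-1$ inside $Z_v$. It contributes its weight if $a=j$, and zero otherwise. A clean bundle of label 0 meeting the station lies outside $Z_v$. Hence

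$$\Big|\sum_{e\ni v}x_e(j)-b_v(j)\Big|\le\Delta_v:=\sum_{e\ni v}(\delta_e+\epsilon)\qquad(j\ge1).\tag{6}$$

For a right vertex, use its terminals and the indices $i\ge mh_e$. Both signs are reversed, and (6) follows again.

By (5), (6) and $\|b_v\|_1=\sum_{e\ni v}c_e$, the error in coordinate 0 is at most $m\Delta_v$. Altogether $\mathtt{err}(x)\le4m\sum_e(\delta_e+\epsilon)$. By (4), its expectation is at most $24\epsilon m^3BK\tau$. Since $B\le2mK/\eta$, this completes the proof. ∎

**Lemma 2.** *Given a $D$-regular Label Cover instance with $N$ vertices and $q=|\Sigma_U|$, one can construct in polynomial time a network with label set $\Sigma_U\cup\Sigma_V$, with $N$ marked edges and total capacity $3qDN$, such that:*

*(a) If the value is 1, there is a perfect labeling.*

*(b) If some labeling has spread at most $s$ and error at most $N/30$, where $s\ge1$, then the value is at least $1/(200s^2)$.*

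*Proof.* A **link** is a pair $\ell=(uv,a)$ of an edge and a label $a\in\Sigma_U$. At $u$, its *own* label is $a$ and its *foreign* label is $\pi_{uv}(a)$. At $v$, these roles are exchanged. Each vertex $y\in U\cup V$ lies in $qD$ links. Let the vectors $o_y$ and $f_y$ count their own and foreign labels at $y$, and let $\mathbf{1}_a$ denote a unit vector.

The left vertices of the network are the vertices $y$, with demands $o_y+f_y$, and a sink with demand $\sum_yo_y$. The right vertices are as follows.

| Right vertex | Demand | Edges (capacity) |
|---|---|---|
| link $\ell=(uv,a)$ | $\mathbf{1}_a+\mathbf{1}_{\pi_{uv}(a)}$ | to $u$ ($1$); to $v$ ($1$) |
| $r_y$ | $o_y$ | to $y$ ($qD-D$); to the sink ($D$, **marked**) |
| $r'_y$ | $f_y$ | to $y$ ($D$); to the sink ($qD-D$) |

The link demands sum to $\sum_y o_y$, so this is a network. Its total capacity is $3qDN$.

**Part (a).** Let $\alpha$ satisfy all edges, and call $(uv,a)$ *active* if $a=\alpha(u)$. Each $y$ has $D$ active links, all with own label $\alpha(y)$. An active link sends each end its own label, and an inactive link sends each end its foreign label. The vertex $r_y$ sends $D\mathbf{1}_{\alpha(y)}$ to the sink and the rest of $o_y$ to $y$. The vertex $r'_y$ sends the foreign labels of the active links to $y$ and the rest of $f_y$ to the sink.

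This meets all capacities and all demands other than the sink's. The sink's demand is then met because the two sides have the same sum.

**Part (b).** For a link $\ell$, let $\xi_\ell$ be the sum of the error terms of $\ell$ and its two edges. For a vertex $y$, let $\xi_y$ be the sum of the error terms of $y$, $r_y$, $r'_y$ and the marked edge at $r_y$, plus $\sum_{\ell\ni y}\xi_\ell$. Then $\sum_\ell\xi_\ell\le\mathtt{err}(x)$ and $\sum_y\xi_y\le2\,\mathtt{err}(x)$.

Let $t_{\ell y}$ be the amount of the own label on the edge $\ell y$. For $\ell=(uv,a)$, the capacity of $\ell u$ and the demand of $\ell$ give $|t_{\ell u}-t_{\ell v}|\le\xi_\ell$. Also $t_{\ell y}\le1+\xi_\ell$. So $t_\ell=\min(t_{\ell u},t_{\ell v},1)$ is within $\xi_\ell$ of both values.

Let $\bar x_y$ be the vector on the marked edge at $r_y$. Let $T_y$ be the vector that adds up the values $t_{\ell y}$ according to the own label of $\ell$ at $y$. Then

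$$\|T_y-\bar x_y\|_1\le\xi_y,\qquad\big|\|T_y\|_1-D\big|\le\xi_y.\tag{7}$$

Indeed, on the alphabet of $y$, subtract the demand equation of $r_y$ from that of $y$. What remains is $T_y-\bar x_y$ plus amounts sent by links or by $r'_y$ in labels for which they have zero demand. These amounts are bounded by the senders' errors. On the other alphabet, $T_y$ vanishes and $\bar x_y$ is bounded by the error of $r_y$ in those coordinates. The second inequality also uses the capacity of the marked edge.

By (7), $\sum_\ell t_\ell\ge ND/2-2\,\mathtt{err}(x)$. We finish with the standard list decoding. Let $\Lambda_y$ be the set of labels of the alphabet of $y$ that occur in $\bar x_y$. At most $N/10$ vertices have $|\Lambda_y|>10s$. Discard the links at these vertices, and the links whose own label at some end $y$ is outside $\Lambda_y$.

By (7), the discarded links have total $t_\ell$ at most $ND/10+2\,\mathtt{err}(x)$. As $t_\ell\le1$, at least $2ND/5-4N/30\ge ND/4$ links remain.

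Choose each $\alpha(y)$ independently and uniformly from $\Lambda_y$, or arbitrarily if $\Lambda_y$ is empty. Each remaining link has both of its labels chosen with probability at least $(10s)^{-2}$. For links of the same edge, these events are disjoint. There are $ND/2$ edges, so the expected satisfied fraction is at least $1/(200s^2)$. ∎

*Proof (of Theorem 1).* Start from (H1) with $R=7200\lambda^2$. Apply Lemma 2, and then Lemma 1 with $K=3qD$, $\eta=1/2$ and $\epsilon=1/(9000m^4K^2)$. For an absolute constant $C$, we have $m\le\lambda^C$ and $\epsilon\ge\lambda^{-C}$.

If the value is 1, every $(\lambda,\lambda^{-C})$-solution costs at most $(1+\epsilon)Y$. Conversely, suppose a solution with at most $\lambda k$ points costs at most $(1+\epsilon)Y$. Lemma 1 gives $\mathbb{E}\,\mathtt{spr}(x)\le2\lambda$ and $\mathbb{E}\,\mathtt{err}(x)\le N/90$. By Markov's inequality, some labeling has spread at most $6\lambda$ and error at most $N/30$. By Lemma 2, the value is at least $1/R$. Comparing the cost of the solution with $(1+\epsilon)Y$ thus decides (H1). ∎

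*Proof (of Theorem 2).* Start from (H2), with $\tau\le D_0N$ triples. Each triple is a right vertex with demand $(3,3)$. It has edges of capacity 1 to its elements and a marked edge of capacity 3 to a sink. An element lying in $h$ triples has demand $(h-1,1)$, and the sink has demand $(3N,3\tau-3N)$. This is a network with $m=2$ and $K=6$.

Given $N$ disjoint triples, let them send label 1 to their elements and label 0 to the sink. Let the other triples do the opposite. This labeling is perfect.

Now take any labeling $x$. The *type* of a triple $T$ is the support of its marked edge, and $\xi_T$ is the error of $T$ and its four edges. The triple sends its elements at most $3+\xi_T$ of label 1 in total. Moreover:

- for type $\{1\}$, this total is at most $\xi_T$;
- for type $\{0\}$, each element receives at least $1-\xi_T$;
- for type $\emptyset$, we have $\xi_T\ge3$.

In particular, at most $(\mathtt{spr}(x)-1)\tau+\mathtt{err}(x)/3$ triples have type $\{0,1\}$.

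Let $\mathcal{M}$ consist of the triples of type $\{0\}$ with $\xi_T\le1/4$ whose elements all have error below $1/2$. These triples are disjoint. At most $(\mathtt{spr}(x)-1)\tau+(2D_0+5)\mathtt{err}(x)$ triples are neither in $\mathcal{M}$ nor of type $\{1\}$. The elements receive at least $3N-\mathtt{err}(x)$ of label 1, so

$$|\mathcal{M}|\ge N-(\mathtt{spr}(x)-1)\tau-(2D_0+6)\,\mathtt{err}(x).$$

Apply Lemma 1 with $\eta=\gamma/(20D_0)$, $\lambda=1+\eta$ and a sufficiently small constant $\epsilon=\epsilon_0\le\eta$. A solution as in part (b) gives $\mathbb{E}\,\mathtt{spr}(x)\le1+5\eta$, and hence $\mathbb{E}|\mathcal{M}|>(1-\gamma)N$. So a $(1+\epsilon_0,\epsilon_0)$-solution decides (H2). ∎

## 4 Hardness in the Plane

Wires cannot pass over each other in the plane. Outliers let us avoid crossings: each constraint gets its own input distribution, and all constraints share one line.

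**Theorem 3.** *There is a constant $\epsilon_1>0$ such that, for $d=2$, it is NP-hard to compute a set with at most $k$ points, total weight $n-z$ and cost at most $(1+\epsilon_1)\mathtt{OPT}$.*

**The construction.** Take an instance of (H3) with vertices $1,\dots,\nu$, where $\nu$ is large. Let $Q$ consist of the *sites* $(4v,2)$, $1\le v\le\nu$, each of weight 1, and the *line points* $(i/\nu^2,0)$, $0\le i\le4\nu^3$, each of weight 2.

For an edge $e=uv$, obtain $P_e$ from $Q$ by moving the sites of $u$ and $v$ to $(4u,1)$ and $(4v,1)$, and moving one unit of weight from $(0,0)$ to $(0,-4)$. The input consists of all sets $P_e$ and $\nu^9$ copies of $Q$. Set $z=t$ and $k=|\mathtt{supp}(Q)|-t$.

For a set $X$ of $t$ vertices, let $S_X$ be $Q$ without the sites of $X$. Lemma 3 evaluates these solutions, and Lemma 4 shows that every cheap solution is close to one of them.

**Lemma 3.** *Let $\phi_e(X)=1+|e\setminus X|$ if $X$ covers $e$, and $\phi_e(X)=6$ otherwise. Then $\mathcal{W}^2_{-z}(P_e,S_X)\ge\phi_e(X)$. If $X$ covers $e$, then also $\mathcal{W}^2_{-z}(P_e,S_X)\le\phi_e(X)+4/\nu$.*

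*Proof.* The site of each vertex in $e\setminus X$ has distance 1 from $P_e$. On the line, $S_X$ has one more unit than $P_e$, and this unit travels distance at least 1. This gives the lower bound for a covered edge.

If $e=uv$ is uncovered, consider the line together with the sites of $u$ and $v$. Their weight in $S_X$ exceeds by one the weight of $P_e$ on the line and at $(4u,1),(4v,1)$. So at least one unit comes from other points of $P_e$. It costs at least 4 per unit if sent to the line, and at least 16 per unit if sent to the two sites. The total is therefore at least $2+4$.

For the upper bound, let $u\in X$. Send $(4u,1)$ to $(4u,0)$, and shift one unit across each gap of the line between $(4u,0)$ and the origin. This costs at most $1+4\nu^3/\nu^4$. If $v\notin X$, serve its site from $(4v,1)$. All other required weight is served in place. ∎

**Lemma 4.** *If $S$ has at most $k$ points, total weight $n-z$ and $m\,\mathtt{Cost}(S)\le9\nu$, then $\mathcal{W}(S,S_X)=O(1/\nu)$ for some set $X$ of $t$ vertices.*

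*Proof.* Because of the copies of $Q$, there is $Q'\preceq Q$ with $\mathcal{W}^2(Q',S)=O(\nu^{-8})$. The points of $Q$ are at least $\nu^{-2}$ apart, so at least $t$ of them have distance at least $\nu^{-2}/2$ from $\mathtt{supp}(S)$. Choose $t$ such points. Their total weight in $Q'$ is $O(\nu^{-4})$, so their total weight in $Q$ is at most $z+O(\nu^{-4})<t+1$. Hence they are all sites, and they define $X$.

The sets $Q'$ and $S_X$ have equal total weights, and $Q'\preceq S_X$ away from these sites. Moving weight $O(\nu^{-4})$ over distance $O(\nu)$ thus turns $Q'$ into $S_X$. The triangle inequality gives the lemma. ∎

*Proof (of Theorem 3).* Let $\Phi=|E|+3(\nu-t)$, so $|E|\le\Phi\le3|E|=9\nu/2$. If $X$ leaves $h$ edges uncovered, then $\sum_e\phi_e(X)=\Phi+3h$. A vertex cover of size $t$ therefore gives $m\,\mathtt{OPT}\le\Phi+6$ by Lemma 3.

In the other case of (H3), every set $X$ of size $t$ has $h\ge\gamma|E|$. Let $S$ be feasible. Either $m\,\mathtt{Cost}(S)>9\nu\ge2\Phi$, or Lemmas 3 and 4 and the triangle inequality give

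$$m\,\mathtt{Cost}(S)\ge\sum_e\Big(\sqrt{\phi_e(X)}-O(1/\nu)\Big)^2\ge(1+\gamma)\Phi-O(1).$$

The theorem follows with $\epsilon_1=\gamma/2$. ∎

## 5 A Net based LP Algorithm

We now show that polynomial growth in $1/\epsilon$, which Theorem 1 makes necessary, is also sufficient.

**Theorem 4.** *Fix $d$. For every $\epsilon\in(0,1)$, an $(O(\epsilon^{-2d-3}),\epsilon)$-solution can be computed deterministically in time polynomial in the input size and $1/\epsilon$.*

We may assume $(1+\epsilon)z<n$. Scale the input so that the coordinates, the weights and $z$ are integers. If the $k$ largest values of $\min_jw_{P_j}(p)$ sum to at least $n-z$, they give a solution of cost zero. Otherwise they fall short by at least 1. Each support point is at distance less than $1/2$ from at most one input location. The $m$ flows then together move at least one unit over distance at least $1/2$, so $\mathtt{OPT}\ge1/(4m)$.

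Let $\bar P=\frac1m\sum_jP_j$, and set

$$\eta=1/\lceil23/\sqrt\epsilon\rceil,\qquad J=\lceil2d/\eta^2\rceil^d,\qquad\kappa=\eta^4/J.$$

**(1) Select a net.** Given a guess $\Psi>0$, let $r(x)$ be, for each input point $x$, the smallest $r>0$ with

$$w_{\bar P}\big(\mathbb{B}(x,r)\big)\ge\frac\kappa k\max\Big\{\epsilon z,\frac{\Psi}{r^2}\Big\}.\tag{8}$$

Scan the points by increasing $r(x)$. Add $x$ to a set $A$ if it is farther than $4r(x)$ from all points already in $A$. Start with $\Psi=1/(4m)$, and repeat with $\Psi$ doubled until $|A|\le5k/(\kappa\epsilon)$.

**(2) Construct the support.** A well-separated pair decomposition [Callahan and Kosaraju, 1995] gives, in polynomial time, $O(|A|)$ pairs of points of $A$ with the following property: for all distinct $a,a'\in A$, some pair $(b,b')$ satisfies $\|a-b\|,\|a'-b'\|\le\|a-a'\|/4$. For each pair, take $O(\eta^{-2d})$ grid points that cover $\mathbb{B}(b,3\|b-b'\|)$ within distance $\eta^2\|b-b'\|$. Let $G$ consist of $A$ and all these grids.

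**(3) Solve the LP** with support $G$ and total weight $n-(1+\epsilon)z$.

For the analysis, fix an optimal solution and its flows. For each of its support points $o$, let $Q_o$ be the average over $j$ of the part of $P_j$ sent to $o$. Let $w_o$ be the total weight of $Q_o$, and let $c_o=\sum_pw_{Q_o}(p)\|p-o\|^2$. Then $\sum_oc_o=\mathtt{OPT}$, and $o$ is the centroid of $Q_o$ by (1). The part of $\bar P$ outside all $Q_o$ has weight $z$, and we call it the outliers.

**Lemma 5.** *Step (1) stops with $\Psi\le2\,\mathtt{OPT}$.*

*Proof.* It suffices to bound $|A|$ when $\Psi\ge\mathtt{OPT}$. The balls $\mathbb{B}(a,2r(a))$, $a\in A$, are disjoint, so at most $k$ of them contain an optimal support point. By (8), at most $2k/(\kappa\epsilon)$ of the balls $\mathbb{B}(a,r(a))$ have half or more of their weight in outliers. In each remaining ball, at least half of the weight travels distance at least $r(a)$, which costs at least $\kappa\Psi/(2k)$. There are at most $2k/\kappa$ such balls. In total, $|A|\le5k/(\kappa\epsilon)$. ∎

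**Lemma 6.** *If $w_o>\epsilon z/k$, then some $g\in G$ satisfies $w_o\|o-g\|^2\le169\eta^2(c_o+\Psi/k)$.*

*Proof.* Let $\rho^2=(c_o+\Psi/k)/w_o$. Partition $\mathbb{B}(o,\rho/\eta)$ into at most $J$ cells of diameter at most $\eta\rho$. Remove two parts from $Q_o$: the part outside this ball, and the cells in which $Q_o$ has weight below $\eta^2w_o/J$.

Each removed part has weight at most $\eta^2w_o$, and its weighted sum of distances to $o$ is at most $\eta\rho w_o$. For the first part, this follows from $c_o\le\rho^2w_o$. So at least half of the weight remains, and its centroid is within $4\eta\rho$ of $o$.

For each remaining point $x$, the ball $\mathbb{B}(x,\eta\rho)$ has weight at least $\kappa w_o/\eta^2$ in $\bar P$. Since $w_o>\epsilon z/k$ and $w_o\ge\Psi/(k\rho^2)$, it satisfies (8). Thus $r(x)\le\eta\rho$, and $x$ is within $4\eta\rho$ of $A$.

Move each remaining point to its nearest point of $A$. The new centroid $o'$ is within $8\eta\rho$ of $o$. It lies in the convex hull of a set $A_o\subseteq A$ of diameter $\Delta\le3\rho/\eta$.

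If $\Delta=0$, take $g=o'$. Otherwise, let $a,a'\in A_o$ be at distance $\Delta$, and let $(b,b')$ be their pair from Step (2). Then $\Delta/2\le\|b-b'\|\le3\Delta/2$ and $\|o'-b\|\le5\Delta/4$. So the grid of this pair has a point $g$ within $3\eta^2\Delta/2\le5\eta\rho$ of $o'$. In both cases $\|o-g\|\le13\eta\rho$. ∎

*Proof (of Theorem 4).* Delete the optimal support points with $w_o\le\epsilon z/k$, which loses weight at most $\epsilon z$. Move the others to $G$ by Lemma 6, keeping their flows. By (1) and Lemma 5, the cost is at most

$$\mathtt{OPT}+169\eta^2(\mathtt{OPT}+\Psi)\le(1+507\eta^2)\mathtt{OPT}\le(1+\epsilon)\mathtt{OPT}.$$

Scaling the total weight down to $n-(1+\epsilon)z$ does not increase the cost, so the LP does at least as well. Finally, $|A|=O(k\epsilon^{-d-3})$ and $|G|=O(|A|\eta^{-2d})=O(k\epsilon^{-2d-3})$. ∎

**Analysis on running time.** By Lemma 5, the number of guesses is polynomial in the input length. Each $r(x)^2$ is rational and is found by sorting the distances from $x$. The LP has polynomial size for fixed $d$.

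## 6 Conclusions

Unless P = NP, $k$-sparse WB with outliers has no PTAS in the plane, and no constant-factor enlargement of the support yields one in $\mathbb{R}^3$. For every fixed $d\ge3$, a polynomial-time $(1+\epsilon)$-approximation with $(1+\epsilon)z$ outliers needs $k/\epsilon^{\Theta(1)}$ points.

Three questions remain. Our lower and upper exponents differ, and we do not know whether the true exponent grows with $d$. Theorem 3 uses both exact budgets, so an approximation scheme with $(1+\epsilon)k$ points may still exist in the plane. Finally, we do not know whether Theorem 4 holds with exactly $z$ outliers.
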